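# How Close to Optimal Can One Get for Higher Response Time Moments in the M/G/1?

Claude

*Autonomous unpublished manuscript*

*A constant factor, with known or unknown job sizes*

## Abstract

We study preemptive scheduling in an M/G/1 queue whose scheduler sees a label on each arriving job. The label may reveal the job's size fully, partly, or not at all. The Gittins policy minimizes mean response time, and for unknown power-law sizes it also has an asymptotically optimal tail. Neither fact tells us how to schedule for objectives in between, such as the second moment.

We introduce *Cascade*, a policy that combines the Gittins game with deadlines. Fix $p\ge2$ and a convex delay cost, possibly label-dependent, whose derivative grows by a factor of at most $2^{p-1}$ when the delay doubles. For every job size distribution and every load below one, Cascade's expected cost is within a factor $98\cdot16^{p-1}$ of optimal. In particular, any given weighted $L_p$ norm of response time with $p\ge2$ can be minimized to within a factor of 40.

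The policy must depend on the cost. For unknown Pareto sizes with shape above 3, no policy is within a load-independent factor of optimal for both the mean and the second moment. However, for each integer $p\ge2$, every policy is matched by a single mixture of Cascade policies on all label-independent costs of the above kind, up to a factor depending only on $p$.

## 1 Introduction

A scheduling policy determines the whole distribution of a queue's response time $T$. In the M/G/1, two features of this distribution are well understood.

- The *mean* $\mathbf E[T]$ is minimized by Shortest Remaining Processing Time (SRPT) when sizes are known, and by the Gittins policy when they are not [6].
- The *asymptotic tail*, meaning the decay of $\mathbf P(T>t)$ as $t\to\infty$ at a fixed load, has been characterized for many policies. Scully and van Kreveld [17] show that Gittins has an optimal asymptotic tail for power-law sizes, and they determine when it does for light-tailed sizes.

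The motivation of [17] is to keep the mean low without making long delays common. Asymptotic optimality does not ensure this. Take unknown Pareto sizes with shape 4 and load $\rho$. Gittins then optimizes both the mean and the asymptotic tail. Yet its second moment exceeds that of First-Come, First-Served (FCFS) by a factor of order at least $(1-\rho)^{-2/3}$ (Theorem 4.3). We therefore ask for guarantees that involve no limit.

**Question 1.1.** Given a cost that penalizes long delays, such as $\mathbf E[T^2]$, is some explicit policy within a constant factor of optimal for every job size distribution and every load?

There are three obstacles.

- A job's holding cost rises while it waits, so the theory behind the Gittins index does not apply [7].
- The standard policy for convex costs, the generalized $c\mu$ rule [19], fails for general sizes. With one job class it is FCFS, whose second moment is infinite whenever the size distribution's third moment is. Preemptive last-come, first-served needs only a finite second moment.
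- Under adversarial arrivals, no online policy achieves a constant factor, even with known sizes [3]. A proof must therefore use the randomness of the input.

The concern of [17] with mean and tail together leads to two more questions.

**Question 1.2.** Can one policy always be within a constant factor of optimal for both the mean and the second moment?

**Question 1.3.** If not, does some simple family of policies achieve every feasible tradeoff between mean and tail, up to a constant factor?

We answer these questions for convex costs of polynomial growth and for polynomially decaying tail bounds. Our contributions are as follows.

- *One cost:* We define Cascade and prove that it is within a constant factor of optimal. The constant depends only on the cost's growth exponent (Theorem 4.1). For weighted $L_p$ norms with $p\ge2$, the factor is at most 40 (Corollary 4.2).
- *Two costs:* We show that the mean and the second moment conflict for unknown power-law sizes with exponent above 3 (Theorem 4.3).
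- *All costs at once:* We show that every policy is matched, up to a constant, by one mixture of Cascade policies on all label-independent costs of a given growth exponent (Theorem 4.4). This covers the mean together with a polynomial bound on $\mathbf P(T>t)$ for all $t$ (Corollary 4.5).

Our constants are large, and we have not optimized them. The point is that they do not depend on the load, the size distribution, or the labels.

## 2 Prior Work

### 2.1 The Mean and the Asymptotic Tail

The SOAP framework [15] gives the response time distribution of policies that prioritize by label and attained service. It underlies the tail results of [17]. For light-tailed sizes, Yu and Scully [20] and Harlev, Yu, and Scully [9] optimize the leading constant of the asymptotic tail. These tail results all concern the limit $t\to\infty$ at a fixed load.

### 2.2 Convex Delay Costs

Van Mieghem [19] shows that the generalized $c\mu$ rule is optimal in a heavy-traffic limit. Away from that limit, Li et al. [13] derive a Whittle index heuristic. Gurushankar et al. [7] find the best nondecreasing index policy for a two-class M/M/1 in which one class has a constant holding cost. We know of no earlier constant-factor guarantee for a higher moment that holds for general sizes at all loads.

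### 2.3 Worst-Case Scheduling

With known sizes, weighted $\ell_p$ norms of response time have constant-factor *offline* approximations [1]. Online, no constant factor is possible for $\ell_p$ norms with $1<p<\infty$ [3], or for the weighted mean [2]. Constant factors become possible if the online policy gets a faster server [3, 10]. Without one, Kuo [11] obtains ratio $O(n^{1/3})$ for the $\ell_2$ norm of $n$ jobs, given an estimate of $n$. We show that Poisson arrivals can take the place of a faster server.

### 2.4 Ideas We Build On

- Cascade's priority is a rounded ratio of marginal cost to size, as in [19]. Kuo [11] promotes a job when such a ratio crosses a single threshold.
- We handle unknown sizes with the *Gittins game* [14], in the form used in [17]. Lemma 5.1 is a rounded version of the relation between work and number of jobs in [14]. Never lowering a job's rank as it is served follows [16].
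- Lower bounds from overloaded intervals, and charging jobs for their remaining work, are standard in worst-case scheduling [4, 5].
- Analyses of time-dependent priorities exploit the fact that a displaced Poisson process is again Poisson [7, 18].

The new ingredients are Cascade's deadline rule and the arguments of Sections 6 and 7.

## 3 Model, Delay Costs, and the Cascade Policy

Jobs arrive in a Poisson process of rate $\lambda$ on the whole real line. Each job has an independent copy of a pair $(L,X)$, consisting of a *label* in a standard Borel space and a *size* $X>0$. The load is $\rho=\lambda\mathbf E[X]<1$. Known sizes correspond to $L=X$ and unknown sizes to constant $L$. Job classes and size estimates lie in between.

Preemption is free and loses no work. A job's *age* is the service it has received, and its *lag* is the time since it arrived.

**Definition 3.1.** A policy is *admissible* if both of the following hold.

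1. Its schedule is jointly stationary with the input.
2. It learns about sizes only from labels and from service. That is, given all arrival times and labels and the schedule so far, a job in the system with label $\ell$ and age $a$ has size distributed as $(X\mid L=\ell,\ X>a)$.

An admissible policy may idle, randomize, share the server, and know all future arrival times and labels. With known sizes, it may therefore be an offline policy. We write $T_\pi$ for a typical job's response time under $\pi$.

**Definition 3.2.** A *cost of order $p$* is a measurable family of functions $c_\ell(t)=\int_0^t h_\ell(u)\,du$. Each *rate* $h_\ell:[0,\infty)\to[0,\infty)$ is nondecreasing and right-continuous, and satisfies
$$h_\ell(2u)\le 2^{p-1}h_\ell(u).$$
We assume no $h_\ell$ is identically zero, and we write $\operatorname{Cost}(\pi)=\mathbf E[c_L(T_\pi)]$.

Examples include $g(\ell)\,t^q$ for any positive weight $g$ and any $q\in[1,p]$, as well as sums of such costs.

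We usually observe the system at time 0. The index $k$ ranges over all jobs that arrived before then, including departed ones, and $u_k>0$ is job $k$'s lag. Writing $h_k=h_{L_k}$, the generalized Little's law gives
$$\lambda\operatorname{Cost}(\pi)=\mathbf E\Big[\sum_{k\text{ in system}}h_k(u_k)\Big].\tag{3.1}$$

Cascade cuts each job into pieces using the Gittins game. In this game, one serves a job up to a chosen age and pays a penalty if the job has not completed.

**Definition 3.3.** For a label $\ell$, a penalty $w>0$, and an age $a\in[0,\infty]$, let
$$\operatorname{game}_\ell(w;a)=\mathbf E[\min\{X,a\}\mid L=\ell]+w\,\mathbf P(X>a\mid L=\ell).$$
For $i\in\mathbb Z$, let $a_i=a_i(\ell)$ be the largest minimizer of $\operatorname{game}_\ell(2^i;\cdot)$. A job's *piece $i$* is its service between ages $a_{i-1}$ and $a_i$. Its size is
$$P_i=\min\{X,a_i\}-\min\{X,a_{i-1}\}.$$
A piece is *unfinished* if it has positive work remaining. At age $a$, the job's *current piece* is the one with $a_{i-1}\le a<a_i$.

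**Lemma 3.4.** Almost surely, the ages $a_i$ exist and are nondecreasing, $a_i\to0$ as $i\to-\infty$, and $X\le a_i$ for some $i$. In particular, $\sum_iP_i=X$.

The proof is in Appendix A.1. With known sizes, each job has just one nonempty piece, namely $i=\lceil\log_2X\rceil$.

**Definition 3.5.** Fix a cost of order $p\ge2$ with $h_\ell(0)>0$ for all $\ell$. Let $\Lambda=2^{p-1}$ and
$$r_{i,j}(\ell)=\inf\{u\ge0: h_\ell(u)\ge2^i\Lambda^j\}\in[0,\infty].$$
Piece $i$ of a job with lag $u$ is at *level* $j$ if $r_{i,j}\le u<r_{i,j+1}$. Its *deadline* at that level is the job's arrival time plus $2r_{i,j}$.

*Cascade* serves the job whose current piece has the highest level. It breaks ties by earliest deadline, and then in FCFS order.

For example, take known sizes and a quadratic cost. Roughly, Cascade rounds each job's ratio of lag to size down to a power of two and serves the largest. Among tied jobs, it serves the one that will reach the next power of two first.

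Definition 3.2 implies
$$r_{i,j}\le r_{i+1,j}\qquad\text{and}\qquad r_{i,j+1}\ge2r_{i,j}.\tag{3.2}$$
By the first inequality, a job's current piece has at least the priority of each of its later pieces. By the second, a piece leaves a level only after reaching its deadline there.

If all $a_i$ are positive, a job of age 0 has no current piece, and we give it top priority. Because $h_\ell(0)>0$, the levels of its earliest pieces tend to $+\infty$. It is therefore served without interruption for a positive time, after which it has finitely many pieces left. So Cascade is well defined. It is work-conserving and admissible, and it does not use $\lambda$.

## 4 Results

### 4.1 Results for One Cost

**Theorem 4.1.** Consider any M/G/1 as in Section 3 and any cost of order $p\ge2$. Let $\pi$ be any admissible policy.

(i) If $h_\ell(0)>0$ for all $\ell$, then
$$\operatorname{Cost}(\mathrm{Cascade})\le96\cdot16^{p-1}\operatorname{Cost}(\pi).$$

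(ii) In general, let $x_\ell=\mathbf E[X\mid L=\ell]$ and $\delta_\ell=c_\ell(x_\ell)/(48x_\ell)$, and run Cascade with the rates $h_\ell+\delta_\ell$. Then, for the original cost,
$$\operatorname{Cost}(\mathrm{Cascade})\le98\cdot16^{p-1}\operatorname{Cost}(\pi).$$
If the cost does not depend on the label, one may use $\mathbf E[X]$ in place of $x_\ell$.

Write $\|Y\|_p=\mathbf E[Y^p]^{1/p}$. Since $(98\cdot16^{p-1})^{1/p}<40$ for all $p\ge2$, the cost $(g(\ell)t)^p$ gives the following.

**Corollary 4.2.** For each $p\ge2$ and each positive weight function $g$, the corresponding Cascade policy satisfies
$$\|g(L)\,T_{\mathrm{Cascade}}\|_p\le40\inf_{\pi\text{ admissible}}\|g(L)\,T_\pi\|_p.$$

Taking $g=1$ gives the $L_p$ norm of response time. With known sizes, taking $g(x)=1/x$ gives the $L_p$ norm of slowdown.

### 4.2 Results for Several Costs

Cascade depends on the cost it is given. The next theorem shows that this cannot be avoided. Asymptotic notation in it refers to $\varepsilon=1-\rho\to0$ with the size distribution fixed.

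**Theorem 4.3.** Suppose sizes are unknown and $\mathbf P(X>x)=\Theta(x^{-\alpha})$ as $x\to\infty$, where $\alpha>3$. For an admissible policy, let $R_1$ and $R_2$ be the ratios of $\mathbf E[T]$ and $\mathbf E[T^2]$ to their optimal values. Then, uniformly over policies,
$$R_1^{\alpha-2}R_2\ge\Omega\big(\varepsilon^{-(\alpha-2)/(\alpha-1)}\big).$$
Moreover, the second moment under Gittins exceeds that under FCFS by a factor $\Omega(\varepsilon^{-(\alpha-2)/(\alpha-1)})$.

One must therefore choose a tradeoff, and Cascade policies suffice whichever one is chosen. A *Cascade mixture* draws a Cascade policy from a fixed distribution at the start of each busy period.

**Theorem 4.4.** Consider any M/G/1 as in Section 3, any integer $p\ge2$, and any admissible policy $\pi$. There is a single Cascade mixture such that
$$\mathbf E[c(T_{\mathrm{mix}})]\le100\cdot16^{p-1}\,\mathbf E[c(T_\pi)]$$
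for every label-independent cost $c$ of order $p$.

**Corollary 4.5.** Let $1<\alpha\le\beta$. Let $G>0$ be such that $t^\alpha G(t)$ is nonincreasing and $t^\beta G(t)$ is nondecreasing. Suppose an admissible policy $\pi$ has $\mathbf P(T_\pi>t)\le G(t)$ for all $t>0$. Then some Cascade mixture has
$$\mathbf E[T_{\mathrm{mix}}]\le K\,\mathbf E[T_\pi]\qquad\text{and}\qquad\mathbf P(T_{\mathrm{mix}}>t)\le K\,G(t)\quad\text{for all }t>0,$$
where $K$ depends only on $\alpha$ and $\beta$.

Unlike Theorem 4.1, these last two results show that a policy exists without constructing it.

### 4.3 Proof Organization

Section 5 bounds every policy's cost from below by a weighted sum of workloads $V_j$, one for each level. Section 6 bounds Cascade's cost from above by a similar sum of quantities $Z_j$. Both $V_j$ and $Z_j$ depend only on the input. Section 7 compares their means and completes the proof of Theorem 4.1. Section 8 proves the results of Section 4.2.

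In Sections 5–7, we fix a cost as in Definition 3.5. We write $P_{k,i}$ for the size of job $k$'s piece $i$.

## 5 A Lower Bound via the Gittins Game

We first show that counting jobs is comparable to counting work, if work in piece $i$ has weight $2^{-i}$.

**Lemma 5.1.** Consider a job of age $a$ that has not completed, and let $Q_i$ be the work remaining in its piece $i$. Conditional on its label,

(i) $\sum_i2^{-i}\,\mathbf E[Q_i\mid X>a]\le1$;

(ii) $\sum_i2^{-i}\,\mathbf E[P_i\mathbf 1(Q_i>0)\mid X>a]\ge\frac12$.

*Proof.* Optimality of $a_i$ for penalty $2^i$, and of $a_{i-1}$ for penalty $2^{i-1}$, gives
$$\mathbf E[\min\{X,a_i\}-\min\{X,b\}]\le2^i\,\mathbf P(b<X\le a_i)\quad\text{for }b\le a_i,\tag{5.1}$$
$$\mathbf E[P_i]\ge2^{i-1}\,\mathbf P(a_{i-1}<X\le a_i).\tag{5.2}$$
Only pieces with $a_i>a$ contribute to either sum. For these, let $b_i=\max\{a,a_{i-1}\}$. The events $\{b_i<X\le a_i\}$ partition $\{X>a\}$ up to a null set. Part (i) follows from (5.1) with $b=b_i$.

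For these pieces, $P_i\mathbf 1(Q_i>0)=P_i$ on $\{X>a\}$. So for (ii) it suffices to show
$$\mathbf E[P_i;\,X>a]\ge2^{i-1}\,\mathbf P(b_i<X\le a_i).$$
There are three cases.

- If $a\le a_{i-1}$, this is (5.2).
- If $a-a_{i-1}\ge2^{i-1}$, it holds because $P_i\ge2^{i-1}$ on $\{X>a\}$.
- Otherwise, $\mathbf E[P_i;\,X\le a]\le2^{i-1}\mathbf P(a_{i-1}<X\le a)$, and we subtract this from (5.2). ∎

Part (i) involves remaining work, while part (ii) involves the *full* sizes of unfinished pieces. Bridging this difference is the main task of Section 6.

**Definition 5.2.** The *unavoidable work* at level $j$ is
$$V_j=\sup_{s\ge0}\Big(\sum_{k,i}P_{k,i}\,\mathbf 1\big(r_{i,j}(L_k)\le u_k\le s\big)-s\Big).$$

**Proposition 5.3.** Every admissible policy $\pi$ satisfies
$$\lambda\operatorname{Cost}(\pi)\ge\frac12\sum_{j\in\mathbb Z}\Lambda^j\,\mathbf E[V_j].$$

*Proof.* Let $Q_{k,i}$ be the work remaining in piece $(k,i)$ at time 0. By (3.1), admissibility, and Lemma 5.1(i),
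$$\lambda\operatorname{Cost}(\pi)\ge\mathbf E\Big[\sum_{k,i}2^{-i}h_k(u_k)\,Q_{k,i}\Big].$$
A piece at level $n$ has $2^{-i}h_k(u_k)\ge\Lambda^n\ge\frac12\sum_{j\le n}\Lambda^j$, since $\Lambda\ge2$. It therefore suffices to show that the work remaining at levels $j$ and above is at least $V_j$. This holds because jobs with lag at most $s$ have received at most $s$ units of service in total. ∎

## 6 An Upper Bound for Cascade

Fix a level $j$, and abbreviate $r_{k,i}=r_{i,j}(L_k)$ and $r'_{k,i}=r_{i,j+1}(L_k)$. Pieces with $r_{k,i}=\infty$ never reach level $j$, and we omit them from the sums for this level. We say that piece $(k,i)$ is

- *released* at time $-u_k+r_{k,i}$, when it first has level at least $j$;
- *due* if $u_k\ge2r_{k,i}$, so that its level-$j$ deadline is at or before time 0;
- *settled* if $2r_{k,i}\le u_k<r'_{k,i}$, so that it is due and is at level $j$ at time 0.

These notions depend only on the input, and they apply to finished pieces too. Define
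$$\begin{aligned}
A_k(s)&=\sum_iP_{k,i}\,\mathbf 1(2r_{k,i}\le u_k\le s+r_{k,i}),\\
B_k(s)&=\sum_iP_{k,i}\,\mathbf 1(\tfrac32r_{k,i}\le u_k\le s+r_{k,i}),\\
S_k(t)&=\sum_iP_{k,i}\,\mathbf 1\big((k,i)\text{ is settled and }u_k-r_{k,i}<t\big).
\end{aligned}$$
Let $A$, $B$, and $S$ be the sums of these over all jobs. A superscript $-k$ means that job $k$ is left out.

In words, $A(s)$ is the due work released during $[-s,0]$, and $B(s)$ adds work that is nearly due. Both are finite, since $\mathbf E[B(s)]\le\rho s$. Finally, let
$$Z_j=\sup_{s\ge0}\Big(B(s)-s+\sup_kB_k(s)\Big).$$

This section proves the following bound.

**Proposition 6.1.** $\ \lambda\operatorname{Cost}(\mathrm{Cascade})\le12\sum_{j\in\mathbb Z}\Lambda^{j+2}\,\mathbf E[Z_j]$.

### 6.1 Why a Piece Misses Its Deadline

For $t\ge0$, call piece $(k,i)$ *$t$-blocked* if there is an $s\ge u_k-r_{k,i}$ with
$$A^{-k}(s)+\sum_{l\le i}P_{k,l}\,\mathbf 1(u_k-r_{k,l}\le s)-s\ \ge\ S^{-k}(t).\tag{6.1}$$
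We use this notion only when $u_k\ge r_{k,i}$. It too depends only on the input.

**Lemma 6.2.** Under Cascade, a due piece $(k,i)$ that is unfinished at time 0 is $(u_k-2r_{k,i})$-blocked.

*Proof.* Let $-s$ be the supremum of the times before 0 at which no due piece is both released and unfinished. It is finite because the system has been empty in the past. Piece $(k,i)$ itself shows that $s\ge u_k-r_{k,i}$.

We claim that throughout $(-s,0)$, the server works on pieces that are due and already released. At any such time, some due piece is released and unfinished. By (3.2), its job's current piece is also due and released. The piece in service therefore has level at least $j$, so it is released. There are two cases.

- If its level exceeds $j$, it has reached its level-$j$ deadline by (3.2), so it is due.
- If its level is $j$, its deadline is no later than that of a due piece, so it is due.

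By the choice of $s$, a due piece served after time $-s$ was released no earlier than $-s$. So all $s$ units of service in $(-s,0)$ go to pieces counted in $A(s)$.

Two kinds of pieces counted in $A(s)$ get none of this service.

- Job $k$'s pieces after piece $i$ get none, because piece $i$ is unfinished.
- The pieces counted in $S^{-k}(u_k-2r_{k,i})$ get none. Such a piece is released after the level-$j$ deadline of $(k,i)$, and by the claim it is not served between $-s$ and its release. From its release until time 0, it is at level $j$ with a later deadline than $(k,i)$, so job $k$ has priority over it.

Removing both kinds from $A(s)$ leaves at least $s$, which is (6.1). ∎

### 6.2 Counting Unfinished Pieces at Full Size

Many pieces could be unfinished while little work remains, so a workload bound alone is not enough. Instead, we move each blocked piece to a slightly smaller lag, where the full sizes of blocked pieces can be added up. Call piece $(k,i)$

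- an *early witness* if $\frac32r_{k,i}\le u_k<2r_{k,i}$ and it is $0$-blocked;
- a *late witness* if it is settled and $(u_k-r_{k,i})$-blocked.

**Lemma 6.3.** Almost surely, the total size of the early witnesses is at most $Z_j$, and so is the total size of the late witnesses.

*Proof.* It suffices to treat a finite set of witnesses of one kind. For each witness, choose an $s$ satisfying (6.1). A witness $(k,i)$ has $u_k\ge\frac32r_{k,l}$ for all $l\le i$, so the sum over $l$ in (6.1) is at most $B_k(s)$.

For early witnesses, let $(k,i)$ be the one with the largest $s$. Every witness in the set is then counted in $B(s)$ but not in $A(s)$. By (6.1), $A^{-k}(s)\ge s-B_k(s)$. So the witnesses in jobs other than $k$ have total size at most
$$B^{-k}(s)-A^{-k}(s)\le B(s)-s.$$

For late witnesses, let $(k,i)$ be the one released first. Every witness in the set is again counted in $B(s)$. Almost surely, pieces of different jobs have different release times. So by (6.1), the witnesses in jobs other than $k$ have total size at most
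$$S^{-k}(u_k-r_{k,i})\le A^{-k}(s)+B_k(s)-s\le B(s)-s.$$

In both cases, job $k$'s own witnesses add at most $B_k(s)$. ∎

Now let $J=(L,X)$ be a typical job, with piece sizes $P_i$ and with $r_i=r_{i,j}(L)$ and $r_i'=r_{i,j+1}(L)$. Let $C_i$ be the lag at which its piece $i$ finishes under Cascade, with $C_i=0$ for empty pieces.

**Lemma 6.4.** $\ \lambda\,\mathbf E\big[\sum_iP_i\,(\min\{C_i,2r_i'\}-2r_i)^+\big]\le6\,\mathbf E[Z_j]$.

*Proof.* Let $\Pi$ be the marked Poisson process of jobs that arrive before time 0, and take $J$ independent of $\Pi$. The Mecke equation [12, Theorem 4.1] states that for nonnegative measurable $f$,
$$\mathbf E\Big[\sum_kf(u_k,J_k,\Pi\setminus\{k\})\Big]=\lambda\int_0^\infty\mathbf E[f(v,J,\Pi)]\,dv.\tag{6.2}$$

Add $J$ to $\Pi$ at lag $v\ge r_i$. Let $q_i(v,t)$ be the probability, given $J$, that its piece $i$ is $t$-blocked. Decreasing $v$ allows more values of $s$ in (6.1) and can only increase the left-hand side. Hence $q_i(v,t)$ is nonincreasing in $v$.

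The other arrivals seen by a typical job form an independent Poisson process. So stationarity and Lemma 6.2 give
$$\mathbf P(C_i>u\mid J)\le q_i(u,u-2r_i)\qquad\text{for positive }u\ge2r_i.$$
Combining this with the monotonicity in $v$ yields
$$\frac{r_i}2\,\mathbf P(C_i>2r_i\mid J)\le\int_{3r_i/2}^{2r_i}q_i(v,0)\,dv$$
and
$$\mathbf E\big[(\min\{C_i,r_i'+r_i\}-3r_i)^+\mid J\big]=\int_{2r_i}^{r_i'}\mathbf P(C_i>v+r_i\mid J)\,dv\le\int_{2r_i}^{r_i'}q_i(v,v-r_i)\,dv.$$

Multiply each inequality by $\lambda P_i$, sum over $i$, and take expectations. By (6.2), the right-hand sides become the expected total sizes of the early and late witnesses. Lemma 6.3 thus gives
$$\lambda\,\mathbf E\Big[\sum_iP_i\,r_i\,\mathbf 1(C_i>2r_i)\Big]\le2\,\mathbf E[Z_j],\qquad\lambda\,\mathbf E\Big[\sum_iP_i\,(\min\{C_i,r_i'+r_i\}-3r_i)^+\Big]\le\mathbf E[Z_j].$$

If $C_i>2r_i$, then $\min\{C_i,2r_i'\}\le2\min\{C_i,r_i'+r_i\}-2r_i$. Therefore
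$$(\min\{C_i,2r_i'\}-2r_i)^+\le2r_i\,\mathbf 1(C_i>2r_i)+2\,(\min\{C_i,r_i'+r_i\}-3r_i)^+.$$
The two terms on the right contribute at most $4\,\mathbf E[Z_j]$ and $2\,\mathbf E[Z_j]$. ∎

*Proof of Proposition 6.1.* By (3.1), Lemma 5.1(ii), and Little's law applied to pieces,
$$\lambda\operatorname{Cost}(\mathrm{Cascade})\le2\,\mathbf E\Big[\sum_{(k,i)\text{ unfinished}}2^{-i}P_{k,i}\,h_k(u_k)\Big]=2\lambda\,\mathbf E\Big[\sum_i2^{-i}P_i\,c_L(C_i)\Big].$$
As $j$ varies, the intervals $[2r_{i,j},2r_{i,j+1})$ partition $[0,\infty)$. On the $j$th interval, $h_L(u)\le\Lambda h_L(u/2)<2^i\Lambda^{j+2}$. Hence
$$2^{-i}c_L(C_i)\le\sum_j\Lambda^{j+2}\,(\min\{C_i,2r_{i,j+1}\}-2r_{i,j})^+.$$
Now apply Lemma 6.4 at each level. ∎

## 7 Comparing the Two Bounds

The quantity $Z_j$ differs from unavoidable work in two ways. First, each piece is delayed until its release, and pieces of the same job can have different delays. Second, one job is counted twice. We show that in expectation, the first difference does no harm and the second costs only a constant.

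### 7.1 Delaying Pieces

If every job had one piece, the delayed input would again be Poisson. The next lemma handles the dependence between pieces of the same job.

**Lemma 7.1.** Suppose each piece has numbers $R_i,D_i\in[0,\infty)$ determined by its job's label, with $R_i$ nondecreasing in $i$. Some pieces may be omitted, depending on the label. Let
$$V(R,D)=\sup_{s\ge0}\Big(\sum_{k,i}P_{k,i}\,\mathbf 1(D_{k,i}\le u_k-R_{k,i}\le s)-s\Big).$$
Then $\mathbf E[V(R,D)]\le\mathbf E[V(0,D)]$.

*Proof.* By monotone convergence, we may fix $H$, restrict to $s\le H$, and keep only pieces with $|i|\le H$ and $R_i\le H$. Only jobs with lag at most $2H$ then matter. Given their number, these jobs are independent, with lags uniform on $[0,2H]$. We set the delays $R_i$ to zero one job at a time, and show that no step decreases the expected supremum.

Fix one job's label and size, and condition on all other jobs. Let $\eta(s)$ be the other jobs' contribution minus $s$. Define
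$$m(t)=\sup_{t\le s\le H}\eta(s),\qquad\psi(z)=(z-m(0))^+.$$
Then $m$ is nonincreasing, $\psi$ is convex, and $\psi(m(t))=0$.

Without delays, the job at lag $t\le H$ raises the supremum by exactly
$$\psi\Big(m(t)+\sum_lP_l\mathbf 1(D_l\le t)\Big)=\sum_ig_i(t).$$
Here $g_i$ is zero outside $[D_i,H]$, and on that interval
$$g_i(t)=\psi\Big(m(t)+P_i+\sum_{l>i}P_l\mathbf 1(D_l\le t)\Big)-\psi\Big(m(t)+\sum_{l>i}P_l\mathbf 1(D_l\le t)\Big).$$

Now consider the job with its delays, at lag $u$. Let $t_i=u-R_i$, which is nonincreasing in $i$. Let $I=\{i:D_i\le t_i\le H\}$ and $\sigma_i=\sum_{l\in I,\,l\ge i}P_l$. For any $s$, the counted pieces are either none, or those $l\in I$ with $l\ge i$ for some $i\in I$ with $t_i\le s$. So the job raises the supremum by at most $\max_{i\in I}\psi(m(t_i)+\sigma_i)$.

For each $i\in I$, telescoping gives
$$\psi(m(t_i)+\sigma_i)=\sum_{l\in I,\,l\ge i}\Big(\psi(m(t_i)+\sigma_l)-\psi(m(t_i)+\sigma_l-P_l)\Big).$$
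The $l$th term is an increment of $\psi$ of length $P_l$, and so is $g_l(t_l)$. The latter starts no further left, for two reasons:

- $m(t_i)\le m(t_l)$, because $t_l\le t_i$;
- every $n\in I$ with $n>l$ has $D_n\le t_n\le t_l$.

By convexity, the $l$th term is at most $g_l(t_l)$. So the delayed job raises the supremum by at most $\sum_lg_l(u-R_l)$. Finally,
$$\int_0^{2H}\sum_lg_l(u-R_l)\,du=\int_0^H\sum_lg_l(t)\,dt.$$
The expected increase with delays is thus at most the expected increase without them. ∎

### 7.2 Removing the Extra Job

**Lemma 7.2.** For every level $j$, we have $\mathbf E[Z_j]\le4\,\mathbf E[V_{j-2}]$.

*Proof.* Color each job red or blue by an independent fair coin. Let $B^{\mathrm{red}}$ be the red jobs' contribution to $B$, and let
$$U^{\mathrm{red}}=\sup_{s\ge0}\big(B^{\mathrm{red}}(s)-s/2\big)\ge0.$$
Define $U^{\mathrm{blue}}$ in the same way.

Condition on the uncolored input $\Pi$, and fix $s$ and $k$. Every other job shares job $k$'s color with probability $1/2$. Evaluating that color's process at $s$ gives
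$$\mathbf E[U^{\mathrm{red}}+U^{\mathrm{blue}}\mid\Pi]\ge B_k(s)+\frac{B^{-k}(s)}2-\frac s2=\frac{B(s)-s+B_k(s)}2.$$
Take the supremum over $s$ and $k$, and then take expectations. This gives $\mathbf E[Z_j]\le4\,\mathbf E[U^{\mathrm{red}}]$.

The red jobs arrive at rate $\lambda/2$, so halving their lags gives a Poisson process of rate $\lambda$. If we also halve $s$, the condition $\frac32r\le u\le s+r$ becomes $\frac r4\le u-\frac r2\le s$. Thus $U^{\mathrm{red}}$ has the law of $V(R,D)$ with $R_i=r_{i,j}/2$ and $D_i=r_{i,j}/4$.

By Lemma 7.1, $\mathbf E[U^{\mathrm{red}}]\le\mathbf E[V(0,D)]$. By (3.2), $D_i\ge r_{i,j-2}$, so $V(0,D)\le V_{j-2}$. ∎

*Proof of Theorem 4.1.* For (i), apply Proposition 6.1, Lemma 7.2, and Proposition 5.3 in turn:
$$\lambda\operatorname{Cost}(\mathrm{Cascade})\le48\sum_j\Lambda^{j+2}\,\mathbf E[V_{j-2}]=48\Lambda^4\sum_j\Lambda^j\,\mathbf E[V_j]\le96\Lambda^4\,\lambda\operatorname{Cost}(\pi).$$
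This is the claim, since $\Lambda^4=16^{p-1}$.

For (ii), we may assume $\operatorname{Cost}(\pi)<\infty$. The rates $h_\ell+\delta_\ell$ define a larger cost of order $p$, to which (i) applies. The ratio $c_\ell(t)/t$ is nondecreasing, and $\mathbf E[T_\pi\mid L=\ell]\ge x_\ell$. So by Jensen's inequality,
$$\mathbf E[c_\ell(T_\pi)\mid L=\ell]\ge c_\ell\big(\mathbf E[T_\pi\mid L=\ell]\big)\ge48\,\delta_\ell\,\mathbf E[T_\pi\mid L=\ell].$$
Under $\pi$, the larger cost is therefore at most $\frac{49}{48}$ times the original, and $96\cdot\frac{49}{48}=98$. For a label-independent cost, the same argument works without conditioning on $L$. ∎

## 8 Trading Off the Mean and the Tail

### 8.1 The Mean and the Second Moment Conflict

*Proof of Theorem 4.3.* We use standard M/G/1 formulas, all found in [8].

Under any policy, the mean work in the system is at least $\lambda\mathbf E[X^2]/(2\varepsilon)$. It is also at most the mean total size of the jobs present, which is $\lambda\mathbf E[XT]$. Hence for every $x>0$, the Cauchy–Schwarz inequality gives
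$$\frac{\mathbf E[X^2]}{2\varepsilon}\le\mathbf E[XT]\le x\,\mathbf E[T]+\|T\|_2\,\mathbf E[X^2;\,X>x]^{1/2}.$$
We may assume $\mathbf E[T]<\infty$. For some constant $K_0$, we have $\mathbf E[X^2;X>x]\le K_0x^{2-\alpha}$ for all $x>0$. Choosing $x=\mathbf E[X^2]/(4\varepsilon\mathbf E[T])$ gives
$$\mathbf E[T]^{\alpha-2}\,\mathbf E[T^2]\ge\Omega(\varepsilon^{-\alpha}).\tag{8.1}$$

Since $\mathbf E[X^3]<\infty$, FCFS has $\mathbf E[T^2]=O(\varepsilon^{-2})$.

Under Foreground-Background (FB), a job of size $x$ has mean response time
$$\frac{\lambda\mathbf E[\min\{X,x\}^2]}{2(1-\rho_x)^2}+\frac x{1-\rho_x},\qquad\text{where }\rho_x=\lambda\mathbf E[\min\{X,x\}].$$
Here $1-\rho_x\ge\Omega(\varepsilon+(1+x)^{1-\alpha})$. Let $y_n=\min\{2^{n(\alpha-1)},1/\varepsilon\}$. Summing over dyadic ranges of sizes gives
$$\mathbf E[T_{\mathrm{FB}}]\le O\Big(\sum_{n\ge0}2^{-n\alpha}(y_n^2+2^ny_n)\Big)=O\big(\varepsilon^{-(\alpha-2)/(\alpha-1)}\big).$$
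This also bounds the optimal mean and the mean under Gittins. Both claims now follow from (8.1) and the FCFS bound, because
$$\alpha-2-\frac{(\alpha-2)^2}{\alpha-1}=\frac{\alpha-2}{\alpha-1}.\qquad∎$$

### 8.2 Cascade Mixtures Match Every Policy

Let $p\ge2$ be an integer. For a label-independent rate $h$, Cascade depends on $h$ only through the sequence $\tau_m=\inf\{u:h(u)\ge2^m\}$, because $r_{i,j}=\tau_{i+(p-1)j}$.

Let $\mathcal K$ be the set of nondecreasing sequences $\tau\in[0,\infty]^{\mathbb Z}$ satisfying
$$\tau_0=0,\qquad\tau_{2p+5}\ge\mathbf E[X],\qquad\tau_{m+p-1}\ge2\tau_m\ \text{ for all }m.$$
This set is compact and metrizable in the product topology. Each $\tau\in\mathcal K$ defines a Cascade policy, through the order-$p$ rate $h(u)=\max\{2^m:\tau_m\le u\}$. We write $T_\tau$ for its response time.

The set $\mathcal K$ contains the policy of Theorem 4.1(ii) for every label-independent cost. To see this, let $x=\mathbf E[X]$ and $\delta=c(x)/(48x)$. Then
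$$c(x)\ge\frac x2\,h\Big(\frac x2\Big)\ge\frac{x\,h(x)}{2\Lambda},$$
so $\hat h=h+\delta$ satisfies $\hat h(x)\le97\Lambda\,\hat h(0)$. Multiplying $\hat h$ by a power of $\Lambda$ does not change the policy, so we may assume $1\le\hat h(0)<\Lambda$. Then $\hat h(x)<2^{2p+5}$, as required.

**Lemma 8.1.** For every label-independent cost $c$, the map $\tau\mapsto\mathbf E[c(T_\tau)]$ is lower semicontinuous on $\mathcal K$.

The proof is in Appendix A.2.

*Proof of Theorem 4.4.* All Cascade policies have the same busy periods and start afresh in each. So the mixture given by a distribution $\mu$ on $\mathcal K$ has cost $\int\mathbf E[c(T_\tau)]\,\mu(d\tau)$.

By Lemma 8.1, the distributions $\mu$ that satisfy the desired bound for one cost form a weakly closed set. The set of all distributions on $\mathcal K$ is weakly compact. It therefore suffices to treat finitely many costs $c^1,\dots,c^n$. We may assume each $b_m=\mathbf E[c^m(T_\pi)]$ is finite. Each $b_m$ is positive because $T_\pi\ge X>0$.

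Let $\kappa=16^{p-1}$. Let $\mathcal S\subseteq[0,\infty)^n$ be the convex hull of those vectors $(\mathbf E[c^m(T_\tau)]/b_m)_{m\le n}$, $\tau\in\mathcal K$, that have finite entries. For any strictly positive probability vector $w$, apply Theorem 4.1(ii) to the cost $\sum_mw_mc^m/b_m$. This gives a point $z\in\mathcal S$ with $w\cdot z\le98\kappa$.

Suppose $\mathcal S$ misses the open convex set $\{z:\max_mz_m<100\kappa\}$. A separating hyperplane then gives a probability vector $w$ with $w\cdot z\ge100\kappa$ on $\mathcal S$. The strictly positive vector $w'_m=0.99w_m+0.01/n$ has $w'\cdot z\ge99\kappa$ on $\mathcal S$, which is a contradiction. So some finite mixture satisfies all $n$ bounds. ∎

*Proof of Corollary 4.5.* Take the mixture from Theorem 4.4 with $p=\lceil\beta\rceil+1$. The cost $c(t)=t$ gives the bound on the mean.

For the tail, fix $t>0$ and use the rate $h(u)=\min\{u/t,1\}^{p-1}/t$, which has order $p$. Its cost has $c(t)=1/p$, so $\mathbf P(T_{\mathrm{mix}}>t)\le p\,\mathbf E[c(T_{\mathrm{mix}})]$. Also,
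$$\mathbf E[c(T_\pi)]\le\int_0^\infty h(u)G(u)\,du\le G(t)\Big(\int_0^1y^{p-1-\beta}\,dy+\int_1^\infty y^{-\alpha}\,dy\Big)\le\frac\alpha{\alpha-1}\,G(t).$$
So $K=100\cdot16^{p-1}\,p\,\alpha/(\alpha-1)$ suffices. ∎

## 9 Conclusion

For convex delay costs of polynomial growth, Cascade is within a constant factor of optimal in the M/G/1. The constant depends only on the growth exponent, and the guarantee holds even against policies that know future arrival times and labels. The proof also identifies the optimal cost up to such a constant. When $h_\ell(0)>0$ for all labels, it is $\lambda^{-1}\sum_j\Lambda^j\,\mathbf E[V_j]$.

### 9.1 Returning to the Motivating Questions

Theorem 4.1 answers Question 1.1 affirmatively for these costs. Theorem 4.3 answers Question 1.2 negatively, even for Pareto sizes, where Gittins optimizes both the mean and the asymptotic tail. Theorem 4.4 and Corollary 4.5 answer Question 1.3 affirmatively for label-independent costs of bounded order and for polynomial tail bounds.

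Three problems remain open.

- Our proof needs a piece to reach its deadline before it changes level. This is where polynomial growth enters, and it excludes exponential costs and hard deadlines.
- Sections 6 and 7 rely on Poisson arrivals and a single server. We do not know whether similar guarantees hold for renewal arrivals, or uniformly in the number of servers.
- Cascade's true approximation ratio may be far smaller than our bound.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 3.4

Condition on a label with finite mean size. The function $a\mapsto\mathbf P(X>a)$ is nonincreasing and right-continuous. So $\operatorname{game}(w;\cdot)$ is lower semicontinuous on the compact set $[0,\infty]$, and it has a largest minimizer.

Let $a$ be a minimizer for penalty $w$. For $w'>w$ and $a'<a$,
$$\operatorname{game}(w';a)-\operatorname{game}(w';a')\le\operatorname{game}(w;a)-\operatorname{game}(w;a')\le0.$$
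So the largest minimizer for $w'$ is at least $a$.

Comparing $a_i$ with age 0 gives $\mathbf E[\min\{X,a_i\}]\le2^i$, so $a_i\to0$ as $i\to-\infty$. Comparing it with age $\infty$ gives $\mathbf P(X>a_i)\le2^{-i}\mathbf E[X]$, which tends to 0 as $i\to\infty$. ∎

### A.2 Proof of Lemma 8.1

By renewal-reward, $\mathbf E[c(T_\tau)]$ is $1-\rho$ times the expected total cost of one busy period. Let $\tau^n\to\tau$, and fix a busy period with arrival times $t_1,\dots,t_N$. Almost surely, no finite number $t_k+2\tau_m$ coincides with such a number for a different job.

Order the pieces by level, then deadline, then arrival time, then piece index. Cascade always serves the first unfinished piece among jobs that have arrived.

The times $t_k+\tau_m$ cut the busy period into finitely many open intervals. On each interval, $\mu_k=\max\{m:\tau_m\le t-t_k\}$ is constant for every job that has arrived. This integer determines the levels of all of job $k$'s pieces. Their deadlines are among the finitely many numbers $t_k+2\tau_m$ with $\mu_k-p+1<m\le\mu_k$. So the order is constant on the interval. On any compact subinterval, $\tau^n$ gives the same order for all large $n$.

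Under a fixed order, serving for time $d$ changes the remaining work $w$ of any initial segment of the order to $(w-d)^+$. Each piece's remaining work is the difference of two such quantities.

Suppose each piece's remaining work converges at the start of an interval. Piece sizes are summable, so the work in each initial segment converges too. The time outside the compact subinterval can be made arbitrarily short, so convergence holds throughout the closed interval. By induction, every job's remaining work converges at every time.

A job that is unfinished at time $t$ under $\tau$ is therefore unfinished at time $t$ under $\tau^n$ for all large $n$. Hence $\liminf_nT_{\tau^n}\ge T_\tau$ for every job. Since $c$ is continuous and nondecreasing, Fatou's lemma completes the proof. ∎
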